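# Optimal pathwise concentration rates for Bayesian beliefs

Claude

*Autonomous unpublished manuscript*

On every sample path, Bayesian posteriors concentrate on the distributions in the prior's support whose Kullback–Leibler divergence from the data is within $\varepsilon$ of the minimum. We ask how quickly $\varepsilon$ can shrink with the sample size $t$ when the support is given and the prior is chosen as well as possible. With $k\ge3$ outcomes, every closed support carries a prior that achieves $\varepsilon\sim\frac{k-2}{2}\frac{\log t}{t}$. With two outcomes the rate is $\frac{\log\log t}{t}$. Both rates, including their constants, are optimal for a generic support, and for the union of a point and a half-space, where the worst case recurs almost surely under i.i.d. data. We also find the optimal rate for outcomes that are believed to be Markov.

**Keywords.** Misspecified learning, posterior concentration, Lindley's paradox.

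**JEL classification.** C11, D83.

## 1. Introduction

A Bayesian agent's prior does two things. Its support $\Theta$ says which hypotheses she is willing to entertain, and its weights say how plausible she finds them. Fudenberg, Lanzani, and Strack (2023), extending Diaconis and Freedman (1990), show that the weights eventually matter little: whatever the data, the posterior concentrates on the elements of $\Theta$ that come within a fixed tolerance $\varepsilon$ of the best fit. We ask how much tolerance is forced by the support alone. If the weights are chosen as well as possible, how closely can beliefs follow the best fit on every path?

Theorem 1 shows that with $k$ outcomes, every closed $\Theta$ is the support of a prior for which the tolerance at time $t$ can be taken to be $(1+o(1))x_t/t$, where

$$
x_t=\begin{cases}\log\log t & \text{if } k=2,\\[2pt] \dfrac{k-2}{2}\log t & \text{if } k\ge3.\end{cases}\tag{1}
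$$

No regularity of $\Theta$ is required, and it may touch the boundary of the simplex. The prior can be chosen arbitrarily close, in total variation, to any given prior with support $\Theta$.

Theorem 2 shows that (1) cannot be improved. If $\Theta$ consists of a point and a half-space, then for every prior there is an i.i.d. process under which, almost surely, beliefs keep moving to hypotheses whose log-likelihood is about $x_t$ or more below the maximum. Corollary 1 shows that (1) is also the optimal pathwise rate for a generic closed support. Theorem 3 gives matching upper and lower bounds for Markov models, where the coefficient of $\log t$ is $(k^2-k-1)/2$.

### 1.1 The meaning of the tolerance

Lindley (1957) observed that a Bayesian can be nearly certain of a hypothesis that a likelihood ratio test rejects. His example uses a particular kind of prior. Our results measure the part of this conflict that no prior can remove. An agent learning about a coin, with any set of hypotheses, has a prior under which she never relies on hypotheses that are beaten by a likelihood ratio above $(\log t)^{1+o(1)}$. For a $k$-sided die the ratio is $t^{(k-2)/2+o(1)}$. In particular, ruling out hypotheses can force beliefs to follow the best remaining fit less closely, because on the full simplex the ratio can be kept bounded.

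### 1.2 Earlier rates

The pathwise bounds cited above rest on a lower bound for the marginal likelihood. The limits of this method are known from universal coding. If the log marginal likelihood is always within $R_t$ of the maximal log-likelihood, a tolerance slightly above $R_t/t$ suffices. On the full simplex one can achieve $R_t=\frac{k-1}{2}\log t+O(1)$ (Krichevsky and Trofimov (1981)), and no prior does better on any support with nonempty interior (Shtarkov (1987), Rissanen (1996)). Theorem 1 lowers the coefficient from $(k-1)/2$ to $(k-2)/2$ for all supports, so it cannot be obtained in this way.

Priors that spread mass over all scales around a distinguished parameter go back to Robbins (1970). They give iterated-logarithm regret on suitable sets of paths (Orabona and Jun (2024), Agrawal and Ramdas (2026)). We use Robbins's weights, but we bound the posterior rather than the regret, and our bound holds on all paths. The results of Berk (1966) and Kleijn and van der Vaart (2006) on misspecified posteriors concern a fixed data generating process and allow exceptional samples.

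## 2. Setup

Let $Y=\{1,\dots,k\}$ with $k\ge2$, and let $\Theta\subseteq\Delta(Y)$ be nonempty and closed. A data set of length $t$ is summarized by its vector of outcome counts $n$, with $|n|=t$ and empirical distribution $f_t=n/t$. Its log-likelihood is $\ell_n(p)=\sum_y n(y)\log p(y)$, where $0\log0=0$. The data are *admissible* if $\max_\Theta\ell_n>-\infty$. In that case the *shortfall* of $p\in\Theta$ is

$$
G_n(p)=\max_{q\in\Theta}\ell_n(q)-\ell_n(p)=t\Big[H(f_t,p)-\min_{q\in\Theta}H(f_t,q)\Big],
$$

where $H(f,p)=\sum_yf(y)\log(f(y)/p(y))$ is the Kullback–Leibler divergence. Along a path we write $\ell_t$ and $G_t$.

Let $M_\varepsilon(f)$ be the set of $p\in\Theta$ with $H(f,p)\le\min_\Theta H(f,\cdot)+\varepsilon$, and let $M=M_0$. Thus $M_\varepsilon(f_t)=\{G_n\le\varepsilon t\}$. A prior $\mu_0$ with support $\Theta$ has posterior

$$
\mu_t(E)=\frac{\int_Ee^{-G_n}\,d\mu_0}{\int_\Theta e^{-G_n}\,d\mu_0}.\tag{2}
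$$

**Definition 1.** The prior $\mu_0$ *concentrates pathwise at rate* $\varepsilon_t$ if the minimum of $\mu_t(M_{\varepsilon_t}(f_t))$ over admissible data sets of length $t$ converges to $1$.

## 3. The best rate of pathwise concentration

A prior is *$\phi$ positive on $\Theta$* if every ball of radius $\rho$ centered in $\Theta$ has probability at least $\phi(\rho)>0$. By compactness, every prior has this property on its support for some $\phi$.

**Theorem A** (Fudenberg, Lanzani, and Strack (2023)). *Let $\mu_0$ be $\phi$ positive on its support $\Theta$, and let $\alpha,\varepsilon\in(0,1)$. There is $A(\varepsilon)>0$ such that, for all admissible data,*

$$
\frac{\mu_t(M_\varepsilon(f_t))}{1-\mu_t(M_\varepsilon(f_t))}\ge A(\varepsilon)e^{\alpha\varepsilon t}.
$$

For a general support the constant $A(\varepsilon)$ comes from a compactness argument, so the theorem does not say how quickly $\varepsilon$ can shrink. Our main result does this for a suitably chosen prior. For $t\ge3$, let

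$$
\Gamma_t=\begin{cases}\log t\,(\log\log t)^2&\text{if }k=2,\\ t^{(k-2)/2}(\log t)^{k+4}&\text{if }k\ge3,\end{cases}
$$

so that $\log\Gamma_t\sim x_t$.

**Theorem 1.** *Let $\nu$ be a prior with support $\Theta$, and let $\eta\in(0,1)$. There is a prior $\mu_0\ge(1-\eta)\nu$ with support $\Theta$ such that*

$$
\mu_t\big(\Theta\setminus M_\varepsilon(f_t)\big)\le\frac C\eta\,\Gamma_t\,(1+\varepsilon t)^{2k+1}e^{-\varepsilon t}
$$

*for all $\varepsilon>0$, all $t\ge3$, and all admissible data. The constant $C$ depends only on $\Theta$, and is universal when $k=2$. In particular, $\mu_0$ concentrates pathwise at rate $cx_t/t$ for every $c>1$.*

Some supports allow faster rates. The next example shows why these do not survive taking unions.

**Example 1.** If $\Theta$ is finite, every prior on it concentrates pathwise at any rate with $t\varepsilon_t\to\infty$. So does the uniform prior on a convex $\Theta$. Indeed, $G_n$ is convex, so shrinking toward a maximizer of $\ell_n$ gives $\mu_0(G_n\le L)\le L^{k-1}\mu_0(G_n\le1)$ for $L\ge1$, and the weights $e^{-G_n}$ in (2) overcome this polynomial growth. (Bounds of this kind appear in Kalai and Vempala (2006) and de Klerk and Laurent (2018).)

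Now let $k=2$, identify $p$ with $p(1)$, and take $\Theta=\{1/4\}\cup[3/4,1]$. If the prior is uniform on the interval, then at frequencies near $1/2$ the agent favors $1/4$ until $3/4$ beats it by a likelihood ratio of order $t$. An atom at $3/4$ removes this problem but creates another: at frequencies slightly above $3/4$, she favors the new atom until it is beaten by a ratio of order $\sqrt t$. ◊

### 3.1 Proof sketch of Theorem 1

Complete proofs are in the Appendix. Instead of bounding the prior mass of the best-fitting hypotheses from below, we compare it with the mass of their competitors. The first step attaches to each hypothesis a short list of replacements.

**Definition 2.** Let $j,m\ge0$ be integers. A nonempty finite set $F\subseteq\Theta$ is a *$(j,m)$-list for $p$ with accuracy $\kappa$* if, for every admissible $n$ with $2^j\le|n|<2^{j+1}$ and $G_n(p)\le2^m$, some $q\in F$ has $G_n(q)\le\kappa$.

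**Lemma 1.** *Every $p\in\Theta$ has a $(j,m)$-list with accuracy $1$ whose size is at most $9\cdot2^m$ if $k=2$, and at most $C(j+1)^{k+2}\,2^{j(k-2)/2}\,2^{2km}$ if $k\ge3$. Here $C$ depends only on $\Theta$.*

The approximation of convex bodies by polytopes (Dudley (1974), Bronshtein and Ivanov (1975)) suggests that fitting all data sets of length $t$ takes about $t^{(k-1)/2}$ hypotheses. A list can contain $p$ itself, however, so its other elements need only handle data on which $p$ loses, and loses narrowly. Such data lie near a hypersurface, which saves one dimension.

The second step lets each hypothesis pass a small share of its prior mass to its lists. The recipients pass on a share in turn, and so on.

**Lemma 2.** *Let $\kappa,\gamma\ge1$. Suppose that for all $j,m$, every $p\in\Theta$ has a $(j,m)$-list with accuracy $\kappa$ and size at most $N_j2^{\gamma m}$. Then for every $\nu$ with support $\Theta$ and every $\eta\in(0,1)$, there is a prior $\mu_0\ge(1-\eta)\nu$ with support $\Theta$ such that*

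$$
\mu_t(G_n>x)\le\frac{C}{\eta}\,N_j\,(j+1)\log^2(j+2)\,(1+x)^{\gamma+1}e^{-x}
$$

*for all $x\ge0$ and all admissible $n$ with $2^j\le|n|<2^{j+1}$. Here $C$ depends only on $\kappa$ and $\gamma$.*

The iteration is the device that Rubio de Francia (1984) used to construct weights in harmonic analysis. The resulting prior plays the role that the doubling measures of Vol'berg and Konyagin (1988) play for metric balls. They show that on any compact subset of Euclidean space, some measure makes the masses of concentric balls of comparable radii comparable. The next section shows that for likelihood level sets an unbounded loss is unavoidable.

## 4. Optimality of the rate

When $p(1)<1$, write $p=(s,r)$, where $s=p(1)$ and $r$ is the conditional distribution on $\{2,\dots,k\}$. Given a full-support distribution $p^*=(a,r^*)$ and $b\in(a,1)$, let

$$
\Theta^*=\{p^*\}\cup\{p:p(1)\ge b\},\qquad I=\{(s,r^*):a\le s\le b\}.
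$$

For instance, the agent may think that a die is either fair or substantially loaded toward one face. We only need $\Theta$ to look like $\Theta^*$ locally.

**Definition 3.** The set $\Theta$ *has a separated hypothesis* if, for some such $p^*$ and $b$, there is an open set $W\supseteq I$ with $\Theta\cap W=\Theta^*\cap W$ and $M(f)\subseteq W$ for all $f\in I$.

**Theorem 2.** *Suppose $\Theta$ has a separated hypothesis. For every prior with support $\Theta$ there is $p^\circ\in\Delta(Y)$ such that, if outcomes are i.i.d. with distribution $p^\circ$, then almost surely*

$$
\liminf_{t\to\infty}\mu_t\big(M_{cx_t/t}(f_t)\big)=0\qquad\text{for every }c\in(0,1).
$$

When $k\ge3$, the isolated point has a fixed positive mass, and it competes with about $t^{(k-2)/2}$ statistically distinct parts of the boundary of the half-space. Most of these must have small mass. When $k=2$, the prior faces the dilemma of Example 1: either it has too little mass near $b$ to compete with $p^*$, or it has so much that points slightly above $b$ cannot compete with $b$.

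Although the proof uses an isolated point, the failure it produces occurs at finite times, and so survives small changes of the support.

**Corollary 1.** *There is a dense $G_\delta$ set of nonempty closed sets $\Theta\subseteq\Delta(Y)$, in the Hausdorff metric, for which no prior with support $\Theta$ concentrates pathwise at rate $cx_t/t$ for any $c\in(0,1)$.*

## 5. Markov models

Now suppose that the agent believes outcomes follow a Markov chain with a fixed, observed initial state $y_0$. Let $\Theta$ be a closed set of transition matrices. As in Theorem 3 of Fudenberg, Lanzani, and Strack (2023), we assume that all elements of $\Theta$ have the same zero entries. Let $n(z,z')$ count the transitions from $z$ to $z'$ along a path, and let $\ell_n(\pi)=\sum n(z,z')\log\pi(z'|z)$. Define admissibility and $G_n$ from $\ell_n$ as before, and set $\mathcal M_\varepsilon(f_t)=\{G_n\le\varepsilon t\}$. A transition matrix has $d=k(k-1)$ free parameters.

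**Theorem 3.** *(i) For every prior $\nu$ with support $\Theta$ and every $\eta\in(0,1)$, there is a prior $\mu_0\ge(1-\eta)\nu$ with support $\Theta$ such that*

$$
\mu_t\big(\Theta\setminus\mathcal M_\varepsilon(f_t)\big)\le\frac C\eta\,t^{(d-1)/2}(\log t)^4(1+\varepsilon t)^{d+3}e^{-\varepsilon t}
$$

*for all $\varepsilon>0$, all $t\ge3$, and all admissible data. Here $C$ depends only on $\Theta$.*

*(ii) There is a closed set $\Theta$ of strictly positive transition matrices with the following property. For every prior with support $\Theta$, there is a Markov chain under which, almost surely,*

$$
\liminf_{t\to\infty}\mu_t\Big(G_t\le c\,\frac{d-1}{2}\log t\Big)=0\qquad\text{for every }c\in(0,1).
$$

The optimal rate is therefore $\frac{d-1}{2}\frac{\log t}{t}$. With two outcomes, allowing for serial dependence raises the unavoidable shortfall from $\log\log t$ to $\frac12\log t$.

## 6. Conclusion

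In both the i.i.d. and the Markov settings, each free parameter after the first adds $\frac12\log t$ to the shortfall that a restricted support can force on a Bayesian. A single parameter forces only $\log\log t$. These rates are exact to first order, but we have not optimized the logarithmic factors in $\Gamma_t$. Example 1 shows that special supports allow faster concentration, and a formula for the optimal rate of each individual support remains open.

## Appendix

### A.1 A covering lemma

**Lemma 3.** *Let $D\ge2$, $T\ge2$, and $L\ge1$. Let $(u_n,w_n)_{n\in\mathcal N}$ be a finite family in $\mathbb R^D\times\mathbb R^D$ such that, for all $n,n'\in\mathcal N$,*

$$
\|u_n\|_\infty\le1,\qquad\|w_n\|_\infty\le T,\qquad1\le u_n\cdot w_n\le L,\qquad u_n\cdot w_{n'}\le u_n\cdot w_n.
$$

*Then $\mathcal N$ can be partitioned into at most $C_DL^{D+1}(\log T)^2T^{(D-2)/2}$ classes such that $u_n\cdot w_{n'}\ge u_n\cdot w_n-1$ whenever $n$ and $n'$ are in the same class.*

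**Proof.** Write $g_n=u_n\cdot w_n$ and $\delta=1/(10DL)$. We first neutralize two coordinates by rescaling.

For each $n$, choose a coordinate $i$ with $u_n(i)w_n(i)\ge1/D$, and let $i'$ be the first coordinate different from $i$. Set $\beta_n=|w_n(i)|\in[1/D,T]$. Set $\alpha_n=|u_n(i')|$ if this is at least $\delta/T$, and $\alpha_n=1$ otherwise. Group the indices according to

- the coordinate $i$ and the sign of $w_n(i)$;
- whether $u_n(i')\ge\delta/T$, $u_n(i')\le-\delta/T$, or neither;
- the integers $\lfloor\delta^{-1}\log\alpha_n\rfloor$ and $\lfloor\delta^{-1}\log\beta_n\rfloor$.

The number of groups is at most

$$
6D\big(\delta^{-1}\log(T/\delta)+2\big)\big(\delta^{-1}\log(DT)+2\big)=O_D\big(L^3(\log T)^2\big).
$$

Within a group, let $\alpha,\beta$ be the values for one fixed member, and put $\tilde u_n=(\alpha/\alpha_n)u_n$ and $\tilde w_n=(\beta/\beta_n)w_n$. Both scale factors lie in $[e^{-\delta},e^\delta]$. The number $\tilde w_n(i)$ is constant on the group. The number $\tilde u_n(i')$ is either constant or always less than $\delta/T$ in absolute value.

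For the other coordinates we discretize the sum of the two vectors, as in Minty (1962) and Bronshtein and Ivanov (1975). Split each group into classes according to the integers

$$
\Big\lfloor\delta^{-1/2}\big(T^{1/2}\tilde u_n(l)+T^{-1/2}\tilde w_n(l)\big)\Big\rfloor,\qquad l\ne i,i'.
$$

Each takes $O_D(\sqrt{TL})$ values. Since $3+(D-2)/2\le D+1$, the number of classes is as claimed.

Let $n,n'$ be in the same class, and consider $J=(\tilde u_n-\tilde u_{n'})\cdot(\tilde w_n-\tilde w_{n'})$. Coordinate $i$ contributes zero. Coordinate $i'$ contributes at most $(2\delta/T)(2e^\delta T)\le5\delta$. Every other coordinate contributes at most $\delta/4$, because $xy\le(x+y)^2/4$. Thus $J\le3D\delta$.

The hypothesis $u_{n'}\cdot w_n\le g_{n'}$ and $g_{n'}>0$ give $\tilde u_{n'}\cdot\tilde w_n\le e^{2\delta}g_{n'}$. Therefore

$$
\begin{aligned}
\tilde u_n\cdot\tilde w_{n'}&=\tilde u_n\cdot\tilde w_n+\tilde u_{n'}\cdot\tilde w_{n'}-\tilde u_{n'}\cdot\tilde w_n-J\\
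&\ge e^{-2\delta}g_n-(e^{2\delta}-e^{-2\delta})g_{n'}-3D\delta\\
&\ge g_n-7\delta L-3D\delta\ \ge\ g_n-0.65 .
\end{aligned}
$$

The last expression is positive, so undoing the rescaling gives

$$
u_n\cdot w_{n'}\ge e^{-2\delta}(g_n-0.65)\ge g_n-0.65-2\delta L\ge g_n-1.\qquad\square
$$

### A.2 Proof of Lemma 1

Let $\tau=2^j$ and $L=2^m$, and put $p$ on the list. It remains to handle the admissible $n$ with $\tau\le|n|<2\tau$ and $1<G_n(p)\le L$. For each of these, choose a maximizer $q_n$ of $\ell_n$ on $\Theta$.

*Two outcomes.* Identify each distribution with the probability of outcome $1$. Adding $\min\Theta$ and $\max\Theta$ to the list handles the $n$ with a zero coordinate. For every remaining $n$, both $p$ and $q_n$ lie in $(0,1)$, and $q_n\ne p$. Define

$$
\lambda(s,q)=s\log\frac qp+(1-s)\log\frac{1-q}{1-p},\qquad s_n=\frac{n(1)}{|n|},\qquad g_n=\lambda(s_n,q_n).
$$

Then $g_n=G_n(p)/|n|\in[0,L/\tau]$. Classify $n$ by the sign of $q_n-p$ and by $\lfloor2\tau g_n\rfloor$. This gives at most $2(2L+1)$ classes.

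The function $\lambda(\cdot,q)$ is increasing if $q>p$ and decreasing if $q<p$. In a class with positive sign, let $n'$ minimize $s_{n'}$. In a class with negative sign, let $n'$ maximize it. In both cases add $q_{n'}$ to the list. Every $n$ in the class has $\lambda(s_n,q_{n'})\ge g_{n'}$, so

$$
G_n(q_{n'})=|n|\big(g_n-\lambda(s_n,q_{n'})\big)\le|n|(g_n-g_{n'})\le1.
$$

The list has at most $4L+5\le9L$ elements.

*Three or more outcomes.* There is $B$, depending only on $\Theta$, such that $\max_\Theta\ell_n\ge-B|n|$ for all admissible $n$. To see this, note that admissible count vectors have finitely many possible supports, and fix for each of them one element of $\Theta$ that is positive on it.

Every term of a log-likelihood is nonpositive. Hence, for each $n$ under consideration and each $y$ with $n(y)>0$,

$$
n(y)\log q_n(y)\ \text{ and }\ n(y)\log p(y)\quad\text{lie in }[-2B\tau-L,\,0].\tag{3}
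$$

Let $z(y)=0$ if $n(y)=0$, and otherwise let $z(y)$ be the least power of $2$ that is at least $n(y)$. There are at most $(j+3)^k$ such vectors $z$. For the $n$ that share a given $z$, set

$$
u_n(y)=\frac{n(y)}{z(y)},\qquad w_n(y)=z(y)\log\frac{q_n(y)}{p(y)}
$$

when $z(y)>0$, and set both to zero otherwise. Then $\|u_n\|_\infty\le1$. Since $z(y)\le2n(y)$, (3) gives $\|w_n\|_\infty\le T:=4B\tau+2L$. Moreover,

$$
u_n\cdot w_{n'}=\ell_n(q_{n'})-\ell_n(p)=G_n(p)-G_n(q_{n'}).
$$

So Lemma 3 applies with $D=k$. Choose one $n'$ from each class and add $q_{n'}$ to the list. Every $n$ in that class has $G_n(q_{n'})\le1$.

Finally, $T=O(\tau L)$ and $(\log T)^2=O((j+1)^2L)$. The size of the list is thus $O\big((j+1)^{k+2}\tau^{(k-2)/2}L^{3k/2+1}\big)$, and $3k/2+1\le2k$. $\square$

### A.3 Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Fix $j$ and $m$. Only finitely many count vectors have $2^j\le|n|<2^{j+1}$. Partition $\Theta$ into finitely many Borel cells according to which of the admissible ones satisfy $G_n(p)\le2^m$. A list for one point of a cell is a list for all of its points. We can therefore choose lists $F_{j,m}(p)$ of size at most $N_j2^{\gamma m}$ that are constant on cells.

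Let $\omega_j$ be proportional to $1/((j+1)\log^2(j+2))$, with $\sum_{j\ge0}\omega_j=1$. Define a Markov kernel on $\Theta$ and a prior by

$$
Q(p,\cdot)=\sum_{j,m\ge0}\omega_j2^{-m-1}\operatorname{Unif}\big(F_{j,m}(p)\big),\qquad\mu_0=(1-\eta)\sum_{i\ge0}\eta^i\,\nu Q^i.
$$

Then $\mu_0=(1-\eta)\nu+\eta\,\mu_0Q$. In particular, $\mu_0\ge(1-\eta)\nu$, and its support is $\Theta$.

Let $n$ be admissible with $2^j\le|n|<2^{j+1}$. If $G_n(p)\le2^m$, then $F_{j,m}(p)$ meets $\{G_n\le\kappa\}$. Since $\mu_0\ge\eta\,\mu_0Q$,

$$
\mu_0(G_n\le\kappa)\ge\frac{\eta\,\omega_j2^{-m-1}}{N_j2^{\gamma m}}\,\mu_0(G_n\le2^m).
$$

Setting $\Lambda=2^{\gamma+2}N_j/(\eta\omega_j)$, we obtain

$$
\mu_0(G_n\le L)\le\Lambda L^{\gamma+1}\mu_0(G_n\le\kappa)\qquad\text{for every real }L\ge1.
$$

The set $\{G_n\le\kappa\}$ has positive mass, because it contains a neighborhood in $\Theta$ of a maximizer of $\ell_n$. By (2),

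$$
\mu_t(G_n>x)\le\frac{\sum_{i\ge0}e^{-x-i}\mu_0(G_n\le x+i+1)}{e^{-\kappa}\mu_0(G_n\le\kappa)}\le e^\kappa\Lambda(1+x)^{\gamma+1}e^{-x}\sum_{i\ge0}e^{-i}(1+i)^{\gamma+1}.\qquad\square
$$

**Proof of Theorem 1.** By Lemma 1, we may apply Lemma 2 with $\kappa=1$ and $\gamma=2k$, taking $N_j=9$ if $k=2$ and $N_j=C(j+1)^{k+2}2^{j(k-2)/2}$ otherwise. For $j=\lfloor\log_2t\rfloor$ we have $N_j(j+1)\log^2(j+2)=O(\Gamma_t)$. Taking $x=\varepsilon t$ gives the bound. At $\varepsilon=cx_t/t$ the bound equals $\exp((1-c+o(1))x_t)$, which vanishes when $c>1$. $\square$

### A.4 Proof of Theorem 2

We use only that $\mu_0$ is a probability measure on $\Theta$ with $\mu_0(\{p^*\})>0$. This holds when its support is $\Theta$, because $p^*$ is isolated. By (2), every Borel set $E\subseteq\Theta$ of positive mass satisfies

$$
\mu_t(G_t\le x)\le\frac{\mu_0(G_t\le x)}{\mu_0(E)}\exp\Big(\sup_EG_t\Big).\tag{4}
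$$

Let $h$ denote the divergence between Bernoulli distributions. The chain rule is

$$
H\big((s,r),(s',r')\big)=h(s,s')+(1-s)H(r,r').\tag{5}
$$

We also use Pinsker's inequality $H(f,p)\ge2\|f-p\|^2$, where $\|\cdot\|$ is total variation distance.

**Claim 1.** *There are $\delta>0$ and a neighborhood $V$ of $I$ such that every $f\in V$ has $M_\delta(f)\subseteq\Theta^*$ and $\min_\Theta H(f,\cdot)=\min_{\Theta^*}H(f,\cdot)$.*

**Proof.** We first show that $M_\delta(f)\subseteq W$ for small $\delta$ and $f$ near $I$. Otherwise there are $f^i\to f\in I$, $\delta_i\to0$, and $p^i\in M_{\delta_i}(f^i)\setminus W$ with $p^i\to p\in\Theta\setminus W$. Any $q\in M(f)$ has full support, because $f$ does and $H(f,q)\le H(f,p^*)<\infty$. Lower semicontinuity then gives

$$
H(f,p)\le\liminf_iH(f^i,p^i)\le\lim_iH(f^i,q)=H(f,q).
$$

So $p\in M(f)\setminus W$, contrary to Definition 3. This proves the inclusion, and shows that $\min_\Theta\ge\min_{\Theta^*}$.

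By (5), the minimum over $\Theta^*$ at $f=(s,r)$ is attained at $p^*$ or at $(\max\{s,b\},r)$. For $f$ near $I$, both points lie in $W$, and hence in $\Theta$. $\square$

*A tie.* Let $\Psi(s,r)=H((s,r),p^*)-h(s,b)$. Then $\Psi(a,r^*)<0<\Psi(b,r^*)$. Choose an open neighborhood $U$ of $r^*$, consisting of full-support distributions, on which these inequalities persist and for which $[a,b]\times U$ lies in the interior of $V$. Given $r^\circ\in U$, choose $s^\circ\in(a,b)$ with $\Psi(s^\circ,r^\circ)=0$.

If outcomes are i.i.d. with distribution $(s^\circ,r^\circ)$, then

$$
S_t=\ell_t(b,r^\circ)-\ell_t(p^*)
$$

is a random walk with bounded increments, mean zero, and positive variance. Write $f_t=(s_t,r_t)$. Almost surely, for large $t$ we have $f_t\in V$ and $s_t<b$, so Claim 1 and (5) give $\{G_t\le x_t\}\subseteq\Theta^*$ and

$$
G_t(p^*)=\max\big\{0,\ S_t+t(1-s_t)H(r_t,r^\circ)\big\}.\tag{6}
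$$

They also give, for every $(s,r)\in\Theta$ with $s\ge b$,

$$
G_t(s,r)\ge t\big[h(s_t,s)-h(s_t,b)\big]+t(1-s_t)H(r_t,r),\tag{7}
$$

where both terms on the right are nonnegative. The distribution with $p(1)=1$ eventually has infinite shortfall and can be ignored.

*Three or more outcomes.* Let $\lambda$ be the image of $\mu_0$, restricted to $\{p(1)<1\}$, under $(s,r)\mapsto r$. This is a finite measure on a simplex of dimension $k-2$. By the Lebesgue differentiation theorem for measures, almost every $r^\circ\in U$ satisfies

$$
\lambda\{r:\|r-r^\circ\|\le\rho\}=O(\rho^{k-2})\qquad\text{as }\rho\to0.\tag{8}
$$

Fix such an $r^\circ$, let $p^\circ=(s^\circ,r^\circ)$, and let $c<c_1<1$.

By the law of the iterated logarithm, almost surely $\|r_t-r^\circ\|=O(\sqrt{\log\log t/t})$, and $S_t-c_1x_t$ changes sign infinitely often. The latter process has bounded increments, so $S_t=c_1x_t+O(1)$ along an infinite sequence of times. Along this sequence, (6) gives

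$$
G_t(p^*)=c_1x_t+O(\log\log t)>cx_t.
$$

By (7) and Pinsker's inequality, every $(s,r)$ with $G_t(s,r)\le cx_t$ then has $\|r-r^\circ\|=O(\sqrt{\log t/t})$. So (8) gives $\mu_0(G_t\le cx_t)\le e^{-(1-o(1))x_t}$. Applying (4) with $E=\{p^*\}$,

$$
\mu_t(G_t\le cx_t)\le e^{-(1-c_1-o(1))x_t}\to0
$$

along the sequence. Taking a countable set of values $c\uparrow1$ completes this case.

*Two outcomes.* Here $r$ is trivial, and we identify $p$ with $s$. Fix $c<c_1<c_2<c_3<1$, and let $m(\rho)=\mu_0([b,b+\rho])$. We show that the conclusion for this $c$ holds with $p^\circ=s^\circ$ or with $p^\circ=b$. One of the two then works for a sequence $c\uparrow1$, and so, by monotonicity, for all $c<1$.

*Case 1: $m(\rho_i)\le(\log(1/\rho_i))^{-c_3}$ for some sequence $\rho_i\to0$.* Let $p^\circ=s^\circ$ and $T_i=\lceil\rho_i^{-2}\rceil$. By the central limit theorem, the probabilities of the events

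$$
\{S_{T_i}\le0,\ S_{T_i^2}\ge T_i\}
$$

have a positive limit. Thus infinitely many of them occur with positive probability. This last event is invariant under finite permutations of the outcomes, so by the Hewitt–Savage zero–one law it has probability one. Hence, almost surely, for infinitely many $i$ there is $t\in[T_i,T_i^2]$ with $S_t=c_1x_t+O(1)$.

At these times, (6) gives $G_t(p^*)=c_1x_t+O(1)>cx_t$. For $s\ge b$, the derivative of $h(s_t,s)$ in $s$ is at least $4(b-s_t)$, which is bounded away from zero. So by (7), for large $i$,

$$
\{G_t\le cx_t\}\subseteq[b,b+t^{-1/2}]\subseteq[b,b+\rho_i].
$$

Since $\log t\le5\log(1/\rho_i)$, this set has prior mass at most $5e^{-c_3x_t}$. Inequality (4) with $E=\{p^*\}$ gives $\mu_t(G_t\le cx_t)=O(e^{-(c_3-c_1)x_t})\to0$.

*Case 2: $m(\rho)>(\log(1/\rho))^{-c_3}$ for all small $\rho$.* Let $p^\circ=b$, and for large $i$ set

$$
t_i=i^i,\qquad\xi_i=\sqrt{\frac{2b(1-b)\log i}{t_i}},\qquad m_i=m(2\xi_i).
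$$

Then $x_{t_i}\sim\log i$, $\xi_{i+1}/\xi_i\to0$, and $\log(1/m_i)=O(\log i)$.

Call $i$ *flat* if $m_i/m_{i+1}\le1+i^{-c_3}$. The nonnegative numbers $\log(m_i/m_{i+1})$ with $N\le i<2N$ sum to at most $\log(1/m_{2N})=O(\log N)$. So only $O(N^{c_3}\log N)=o(N)$ of these indices fail to be flat. Consequently $\sum_{i\text{ flat}}1/i=\infty$.

Let $X_i$ be the number of occurrences of outcome $1$ in periods $t_{i-1}+1,\dots,t_i$, minus its mean. The events

$$
\big\{\sqrt{c_1}\le X_i/(t_i\xi_i)\le\sqrt{c_2}\big\}
$$

are independent. Binomial and normal tail probabilities are asymptotically equal at $o(t^{1/6})$ standard deviations, where $t$ is the number of trials (Feller (1968), Chapter VII). These events therefore have probability $i^{-c_1+o(1)}$, which exceeds $1/i$ for large $i$. By the second Borel–Cantelli lemma, almost surely they occur for infinitely many flat $i$.

By the law of the iterated logarithm, the centered count in the first $t_{i-1}$ periods is almost surely $o(t_i\xi_i)$. So along these flat indices, at $t=t_i$,

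$$
\sqrt{c_1}-o(1)\le\frac{s_t-b}{\xi_i}\le\sqrt{c_2}+o(1).
$$

In particular $s_t\in\Theta$, and $G_t(s)=t\,h(s_t,s)$. By Pinsker's inequality, $G_t(s)\le cx_t$ implies $|s-s_t|=O(\xi_i)$. On any range of that order, Taylor's theorem gives, uniformly,

$$
G_t(s)=(1+o(1))\Big(\frac{s-s_t}{\xi_i}\Big)^2\log i.
$$

Since $\sqrt{c_1}-\sqrt c>0$ and $\sqrt{c_2}+\sqrt c<2$, it follows that

$$
\{G_t\le cx_t\}\subseteq(b+2\xi_{i+1},\,b+2\xi_i].
$$

It also follows that $G_t\le(c_2+o(1))\log i$ on $E=[b,b+2\xi_{i+1}]$. By (4) and flatness,

$$
\mu_t(G_t\le cx_t)\le\frac{m_i-m_{i+1}}{m_{i+1}}\,i^{c_2+o(1)}\le i^{c_2-c_3+o(1)}\to0.\qquad\square
$$

### A.5 Proof of Corollary 1

The nonempty closed subsets of $\Delta(Y)$ form a complete metric space. Let $\mathcal K$ be the open set of those that contain only full-support distributions. For $N\ge3$, let $\mathcal U_N$ consist of the $\Theta\in\mathcal K$ with the following property: for every probability measure $\mu_0$ on $\Theta$, whatever its support, some data set of length $t\ge N$ has

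$$
\mu_t\Big(\ell_n\ge\max_\Theta\ell_n-(1-1/N)x_t\Big)<\frac1N.\tag{9}
$$

Every $\Theta\in\bigcap_N\mathcal U_N$ satisfies the conclusion of the corollary. By Baire's theorem, it suffices to show that each $\mathcal U_N$ is open and dense.

*Openness.* Let $\Theta^i\in\mathcal K\setminus\mathcal U_N$ converge to $\Theta\in\mathcal K$. Choose $\mu_0^i$ on $\Theta^i$ that violates (9) for all data of length at least $N$. Along a subsequence, $\mu_0^i$ converges weakly to a probability measure $\mu_0$ on $\Theta$.

Fix $n$ with $|n|=t\ge N$. The likelihood is continuous and is positive on $\Theta$, so $\mu_t^i\to\mu_t$ weakly and $\max_{\Theta^i}\ell_n\to\max_\Theta\ell_n$. For each $\zeta>0$, the closed set

$$
\Big\{\ell_n\ge\max_\Theta\ell_n-(1-1/N)x_t-\zeta\Big\}
$$

thus has $\mu_t^i$-probability at least $1/N$ for large $i$. By the portmanteau theorem, it has $\mu_t$-probability at least $1/N$. Letting $\zeta\downarrow0$ shows that (9) fails for $\mu_0$ and $n$. Hence $\Theta\notin\mathcal U_N$.

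*Density.* Finite members of $\mathcal K$ are dense. Given such a set $F$, choose $p^*=(a,r^*)\in F$. Let $W$ be a small open ball around $p^*$ whose closure contains only full-support distributions and no other point of $F$. Set

$$
\Theta=F\cup\{p\in\overline W:p(1)\ge b\}.
$$

As $b\downarrow a$, we have $\max_{f\in I}H(f,p^*)\to0$, while $H(f,p)$ stays bounded away from zero for $f\in I$ and $p\notin W$. So for $b$ close to $a$, the set $\Theta$ has a separated hypothesis. It can be made arbitrarily close to $F$ by shrinking $W$.

If $\mu_0(\{p^*\})>0$, the proof of Theorem 2 provides data satisfying (9). If $\mu_0(\{p^*\})=0$, take data with $f_t\to p^*$. Since $p^*$ is isolated, Pinsker's inequality gives $\{G_t\le x_t\}=\{p^*\}$ for large $t$, and the left side of (9) is zero. Thus $\Theta\in\mathcal U_N$. $\square$

### A.6 Proof of Theorem 3

*Part (i).* For $\pi\in\Theta$, let $v_\pi(z,z')=\log\pi(z'|z)$ on the common set of positive entries, and let $v_\pi=0$ elsewhere. By compactness, there is $B\ge1$ such that all entries of all $v_\pi$ lie in $[-B,0]$. Let

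$$
Z=\Big\{u\in\mathbb R^{Y\times Y}:\sum_{z'}u(z,z')=\sum_{z'}u(z',z)\text{ for all }z\Big\}.
$$

There are $k-1$ independent constraints, so $\dim Z=d+1$.

Given $y_0$, the transition counts $n$ determine the final state $y_t$. Let $\bar n\in Z$ be obtained from $n$ by adding one transition from $y_t$ to $y_0$. Define $\bar G_n(\pi)=\max_{q\in\Theta}\bar n\cdot v_q-\bar n\cdot v_\pi$, and let $q_n$ attain the maximum. For admissible $n$ we have $\bar n\cdot v_\pi-\ell_n(\pi)\in[-B,0]$, so $|\bar G_n-G_n|\le B$.

Fix $\pi\in\Theta$, $\tau=2^j$, and $L=2^m$. For the admissible $n$ with $\tau\le|n|<2\tau$ and $1<\bar G_n(\pi)\le L+B$, set

$$
u_n=\frac{\bar n}{2\tau},\qquad w_n=2\tau\operatorname{proj}_Z(v_{q_n}-v_\pi).
$$

Their Euclidean norms are at most $1$ and $2\tau kB$, and $u_n\cdot w_{n'}=\bar G_n(\pi)-\bar G_n(q_{n'})$. Apply Lemma 3 in orthonormal coordinates on $Z$, with $D=d+1$, $T=2\tau kB$, and $L+B$ in place of $L$. Taking $\pi$ and one $q_{n'}$ from each class gives a $(j,m)$-list for $\pi$ with accuracy $1+B$ and size

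$$
O\big((j+1)^2\,2^{j(d-1)/2}\,2^{(d+2)m}\big).
$$

The proof of Lemma 2 applies without change to transition counts, and gives the result with $\gamma=d+2$.

*Part (ii).* Write a positive transition matrix as $(s,r)$. Here $s=\pi(1|1)$, and $r$ consists of the first row conditioned on leaving state $1$, together with the other rows. Thus $r$ lies in a product of simplices of total dimension $d-1$.

Let $\pi^*=(a,r^*)$ be the matrix with all entries $1/k$, and let $b\in(a,1)$. Let $R$ be a closed ball around $r^*$ in the interior of the product of simplices, and set

$$
\Theta=\{\pi^*\}\cup\{(b,r):r\in R\}.
$$

Let $\Psi(s,r)$ be the expected one-period log-likelihood ratio of $(b,r)$ to $\pi^*$ under the stationary chain $(s,r)$. This function is continuous, and $\Psi(a,r^*)<0<\Psi(b,r^*)$. Given the prior, we can therefore choose $r^\circ$ in the interior of $R$ and $s^\circ\in(a,b)$ such that $\Psi(s^\circ,r^\circ)=0$ and the prior marginal of $r$ satisfies (8) with exponent $d-1$. Let the data follow the chain $(s^\circ,r^\circ)$.

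Let $r_t$ be the vector of empirical conditional frequencies corresponding to $r$. Successive transitions from each state are i.i.d., and every transition count grows linearly. So almost surely $\|r_t-r^\circ\|=O(\sqrt{\log\log t/t})$. The difference $\ell_t(b,r_t)-\ell_t(b,r)$ is the sum of the divergences between the components of $r_t$ and $r$, weighted by the corresponding counts. For large $t$ it therefore lies between two positive multiples of $t\|r_t-r\|^2$, uniformly over $r\in R$.

The process $S_t=\ell_t(b,r^\circ)-\ell_t(\pi^*)$ has bounded increments. Observed at successive visits to state $1$, it is a random walk with finite variance, and its mean is zero because $\Psi(s^\circ,r^\circ)=0$. Its variance is positive because the excursion $1\to1$ contributes $\log(b/a)\ne0$.

Let $\bar x_t=\frac{d-1}{2}\log t$ and $c<c_1<1$. Since the visit times grow linearly, the law of the iterated logarithm implies that almost surely $S_t=c_1\bar x_t+O(1)$ along an infinite sequence of times. Along this sequence,

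$$
G_t(\pi^*)=c_1\bar x_t+O(\log\log t)>c\bar x_t.
$$

Every hypothesis with shortfall at most $c\bar x_t$ is then of the form $(b,r)$ with $\|r-r^\circ\|=O(\sqrt{\log t/t})$. Hence $\mu_0(G_t\le c\bar x_t)\le e^{-(1-o(1))\bar x_t}$. Inequality (4) with $E=\{\pi^*\}$ shows that $\mu_t(G_t\le c\bar x_t)\to0$ along the sequence. Taking a countable set of values $c\uparrow1$ completes the proof. $\square$
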